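# EXACT STEP-SIZE BOUND FOR THE TWO-STAGE METHOD WITH BREGMAN DIVERGENCE FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The two-stage method with Bregman divergence is studied for variational inequalities with pseudo-monotone $L$-Lipschitz operators in a finite-dimensional normed space. Its convergence theorem requires a step $\lambda<(\sqrt2-1)\sigma/L$, where $\sigma$ is the strong convexity constant of the distance generating function. We prove convergence for all $\lambda\le\sigma/(2L)$, the endpoint included, in two cases: some solution is interior to the domain of this function, or the feasible set is a polyhedron and the function is of entropy type. The bound is exact. We construct one skew-symmetric linear problem in $\mathbb R^4$ and one smooth strongly convex function for which the method has a nonconstant periodic trajectory for every $\lambda>\sigma/(2L)$.*

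**Keywords:** *variational inequality, pseudo-monotonicity, two-stage method, Bregman divergence, exact step-size bound, periodic trajectory, convergence.*

## INTRODUCTION

Variational inequalities provide a common language for equilibrium, saddle point and game problems. The extra-gradient method [2] and its Bregman version [3] solve them using two operator values per iteration, whereas Popov's method [4] uses one. Malitsky and Semenov [5] replaced one of Popov's two projections by a projection onto a half-space, and Semenov [6] replaced the Euclidean distance by a Bregman divergence. Nomirovskii, Rublyov, and Semenov [1] combined the two modifications. Their main theorem asserts convergence for pseudo-monotone operators when $\lambda<(\sqrt2-1)\sigma/L$.

Larger steps are known for related schemes. The condition $\lambda<1/(2L)$ appears for the Euclidean Popov method in [7] and for forward-reflected-backward splitting in [8]. For a Bregman version of the latter, estimates for averaged iterates hold up to the same bound [9]. Shehu [10] showed that this splitting can fail for $\lambda\ge1/(2L)$, the endpoint included. However, the backward step in his example is the resolvent of a rotation. It is neither a projection nor a Bregman step, so the example does not determine the admissible steps for variational inequalities.

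A second question concerns the boundary. The proofs in [1, 6] pass to the limit in the gradient of the distance generating function, which is not justified on the boundary of its domain. Orabona [11] pointed this out for [6]. He proved convergence for the entropy on a product of two simplices, for smooth convex–concave saddle problems and $\lambda<1/(3L)$.

The present paper determines the exact step range for the method of [1]. Theorem 1 gives convergence for pseudo-monotone operators and all $\lambda\le\sigma/(2L)$. It assumes either a solution interior to the domain of the distance generating function, or a polyhedral feasible set and a function of entropy type. The endpoint needs a separate argument, because there the Lyapunov inequality no longer forces the increments to vanish. Theorem 2 exhibits a single unconstrained bilinear problem and a single distance generating function for which the method converges from all starting points if and only if $\lambda\le\sigma/(2L)$. Both theorems also hold for the method of [6], so Theorem 1 extends the result of [11] in the step, the operator and the feasible set.

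## PROBLEM STATEMENT AND ALGORITHM DESCRIPTION

Let $E$ be a finite-dimensional real space with an arbitrary norm $\|\cdot\|$, and let $E^*$ carry the dual norm $\|\cdot\|_*$. We consider the problem

$$\text{find } x\in C:\quad (Ax,y-x)\ge0\quad\forall y\in C. \tag{1}$$

Throughout, we assume the following:

- $C\subseteq E$ is closed and convex;
- $A:C\to E^*$ is Lipschitz-continuous with constant $L>0$ and pseudo-monotone, i.e., $(Ax,y-x)\ge0$ implies $(Ay,y-x)\ge0$ for $x,y\in C$;
- the solution set $S$ of (1) is nonempty.

The distance generating function $\varphi:E\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, with $C\subseteq\operatorname{dom}\varphi$ and $C\cap\operatorname{int}\operatorname{dom}\varphi\ne\varnothing$. It is continuously differentiable on $\operatorname{int}\operatorname{dom}\varphi$, and $\|\nabla\varphi(x)\|_*\to\infty$ as $x$ approaches a boundary point of the domain. Its divergence satisfies, with some $\sigma>0$,

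$$V(a,b):=\varphi(a)-\varphi(b)-(\nabla\varphi(b),a-b)\ge\frac\sigma2\|a-b\|^2 \tag{2}$$

for $a\in\operatorname{dom}\varphi$ and $b\in\operatorname{int}\operatorname{dom}\varphi$. We will use the three-point identity

$$V(a,c)=V(a,b)+V(b,c)+(\nabla\varphi(b)-\nabla\varphi(c),a-b). \tag{3}$$

Let $Q$ be a closed convex set meeting $\operatorname{int}\operatorname{dom}\varphi$. For $x\in\operatorname{int}\operatorname{dom}\varphi$ and $a\in E^*$, the function $-(a,y)+V(y,x)$ has a unique minimizer $z=P_x^Q(a)$ over $y\in Q$. It is known [1, 12] that $z\in\operatorname{int}\operatorname{dom}\varphi$ and

$$(\nabla\varphi(x)+a-\nabla\varphi(z),y-z)\le0\quad\forall y\in Q. \tag{4}$$

**Algorithm 1** ([1], without the stopping test). Take $x_0\in C\cap\operatorname{int}\operatorname{dom}\varphi$, $y_0\in C$ and $\lambda>0$.

**Step 0.** Set $x_1=P^C_{x_0}(-\lambda Ay_0)$ and $y_1=P^C_{x_1}(-\lambda Ay_0)$.

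**Step $n\ge1$.** Set

$$T_n=\{z\in E:(\nabla\varphi(x_n)-\lambda Ay_{n-1}-\nabla\varphi(y_n),z-y_n)\le0\},$$
$$x_{n+1}=P^{T_n}_{x_n}(-\lambda Ay_n),\qquad y_{n+1}=P^C_{x_{n+1}}(-\lambda Ay_n).$$

By (4), $C\subseteq T_n$. Convergence will be proved under either of the following conditions.

**(H1)** $S\cap\operatorname{int}\operatorname{dom}\varphi\neq\varnothing$.

**(H2)** The set $C$ is a polyhedron, and $\varphi$ is of *entropy type*. This means that $\operatorname{dom}\varphi=\{x:\ell_i(x)\ge0\ \forall i\}$ for finitely many nonconstant affine functions $\ell_i$, and on this set

$$\varphi(x)=\psi(x)+\sum_i h_i(\ell_i(x)).$$

Here $\psi\in C^1(E)$ is convex. Each $h_i$ is convex and continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $h_i'(0+)=-\infty$. Finally, $-h_i'(t)\le K_0t^{-\alpha}$ for all $t>0$, with some $K_0>0$ and $\alpha\in(0,1)$.

**Remark 1.** The passage to the limit in [1] is valid when the cluster point lies in $\operatorname{int}\operatorname{dom}\varphi$. That point is then a solution, so (H1) covers this situation. Condition (H2) allows all solutions to lie on the boundary, and it admits $h_i(t)=t\ln t$ and $h_i(t)=-t^p$, $0<p<1$. For the Kullback–Leibler divergence on a simplex or a product of simplices, one takes the affine hull, with a shifted origin, as $E$.

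## THE MAIN INEQUALITY FOR THE ITERATES

Dividing $\varphi$ and $\lambda$ by $\sigma$ does not change the algorithm. In Lemmas 1–4 we therefore assume that

$$\sigma=1,\qquad c:=\lambda L\le\tfrac12 .$$

Introduce the notation

$$g_n=\lambda Ay_n,\quad w_n=g_{n-1}-g_n,\quad a_n=x_{n+1}-y_n,\quad b_n=y_n-x_n,\quad d_n=y_n-y_{n-1}.$$

Thus $d_n=a_{n-1}+b_n$. Put $W_0=\|a_0\|$, $W_n=\|w_n\|_*$ for $n\ge1$, and

$$\Lambda_n(q)=V(q,x_n)+\tfrac12W_{n-1}^2.$$

By (4) and the inclusions $x_{n+1}\in T_n\supseteq C$, for $n\ge1$ we have

$$(\nabla\varphi(x_n)-g_{n-1}-\nabla\varphi(y_n),q-y_n)\le0\quad\forall q\in C\cup\{x_{n+1}\}, \tag{5}$$

$$(\nabla\varphi(x_n)-g_n-\nabla\varphi(x_{n+1}),q-x_{n+1})\le0\quad\forall q\in C. \tag{6}$$

**Remark 2.** The convergence proof uses the algorithm only through (5) and (6). These inequalities remain true when $T_n$ is replaced by $C$, which gives the method of [6].

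The first lemma refines the estimate of [1] by also bounding $\|a_n\|$ through $W_n$, as in the Euclidean analysis [7].

**LEMMA 1.** For $n\ge1$ and $q\in C$,

$$\|a_n\|^2\le V(x_{n+1},y_n)+V(y_n,x_{n+1})\le(w_n,a_n), \tag{7}$$

$$(g_{n-1},y_n-q)\le V(q,x_n)-V(q,y_n)-V(y_n,x_n), \tag{8}$$

$$\Lambda_{n+1}(q)+(g_n,y_n-q)\le\Lambda_n(q)-\delta_n-\delta_n'-\delta_n'', \tag{9}$$

where the following three numbers are nonnegative:

$$\delta_n=V(y_n,x_n)-\tfrac12\|b_n\|^2,$$
$$\delta_n'=\big[V(x_{n+1},y_n)-\tfrac12\|a_n\|^2\big]+\big[W_n\|a_n\|-(w_n,a_n)\big]+\tfrac12(W_n-\|a_n\|)^2,$$
$$\delta_n''=\tfrac12W_{n-1}^2+\tfrac12\|b_n\|^2-W_n^2 .$$

Moreover,

$$\delta_n''\ge(\tfrac14-c^2)(W_{n-1}+\|b_n\|)^2+\tfrac14(W_{n-1}-\|b_n\|)^2. \tag{10}$$

**Proof.** Adding (5) with $q=x_{n+1}$ to (6) with $q=y_n$ gives

$$(\nabla\varphi(x_{n+1})-\nabla\varphi(y_n),a_n)\le(w_n,a_n).$$

Together with (2), this is (7). In particular, $\|a_n\|\le W_n$, and hence

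$$W_n\le c\|d_n\|\le c(\|a_{n-1}\|+\|b_n\|)\le c(W_{n-1}+\|b_n\|). \tag{11}$$

This implies (10). The numbers $\delta_n$ and $\delta_n'$ are nonnegative by (2).

By (3), inequality (5) is equivalent to (8), so (8) also holds for $q=x_{n+1}$. Similarly, (6) reads

$$(g_n,x_{n+1}-q)\le V(q,x_n)-V(q,x_{n+1})-V(x_{n+1},x_n).$$

Adding to it (8) written for the point $x_{n+1}$, we obtain

$$V(q,x_{n+1})+(g_n,y_n-q)\le V(q,x_n)-V(x_{n+1},y_n)-V(y_n,x_n)+(w_n,a_n).$$

After substitution of the definitions, this is (9). ■

For $z\in S$, pseudo-monotonicity gives $(g_n,y_n-z)\ge0$. Therefore,

$$\Lambda_{n+1}(z)\le\Lambda_n(z),\qquad\sum_{n}(\delta_n+\delta_n'+\delta_n'')<\infty. \tag{12}$$

It follows that $(x_n)$ and $(W_n)$ are bounded. Since $\|a_n\|\le W_n$, the sequences $(y_n)$ and $(g_n)$ are bounded as well.

## CONVERGENCE OF ALGORITHM 1

We first describe the behavior of the divergence near cluster points. Under (H2), put $I(x)=\{i:\ell_i(x)=0\}$. The letter $K$ will denote constants that do not depend on the iteration numbers.

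**LEMMA 2.** Under (H1), all cluster points of $(x_n)$ and $(y_n)$ belong to $\operatorname{int}\operatorname{dom}\varphi$. Under (H2), the following statements hold for $q,q_k\in\operatorname{dom}\varphi$ and $v_k\in\operatorname{int}\operatorname{dom}\varphi$ with $v_k\to v$.

(a) If $I(v)\subseteq I(q)$, then $V(q,v_k)$ has a finite limit that depends only on $q$ and $v$. This limit is zero for $q=v$.

(b) If $q_k\to q$ and $V(q_k,v_k)$ is bounded, then $I(v)\subseteq I(q)$.

(c) For fixed $q$, and for $x$ in a bounded subset of $\operatorname{int}\operatorname{dom}\varphi$,

$$V(q,x)\le K+K\sum_{i\notin I(q)}\max\{0,-h_i'(\ell_i(x))\}.$$

**Proof.** Let $z\in S\cap\operatorname{int}\operatorname{dom}\varphi$. By (12) and (8), the numbers $V(z,x_n)$ and $V(z,y_n)$ are bounded. For all $e$ in a small ball about zero, convexity gives

$$(\nabla\varphi(x),e)\le\varphi(z+e)-\varphi(z)+V(z,x).$$

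Hence $\nabla\varphi(x_n)$ and $\nabla\varphi(y_n)$ are bounded, which excludes cluster points on the boundary.

Under (H2), $V(q,x)$ is the sum of the continuous nonnegative divergence of $\psi$ and the nonnegative terms

$$h_i(s)-h_i(t)+th_i'(t)-sh_i'(t),\qquad s=\ell_i(q),\ t=\ell_i(x).$$

As $t\to0$, we have $th_i'(t)\to0$ and $-h_i'(t)\to+\infty$. Statements (a)–(c) follow term by term. ■

The next lemma is the step that makes the endpoint admissible.

**LEMMA 3.** Under (H1) or (H2), $W_n\to0$. Consequently, $a_n,b_n,d_n\to0$.

**Proof.** By (10) and (12), $\|b_n\|-W_{n-1}\to0$. Since also $\|a_n\|\le W_n$, it suffices to prove the first claim. For $c<1/2$ it follows at once from (10) and (12). Let $c=1/2$, and suppose that $W_{n_k}\to W>0$ along a subsequence.

*A limit trajectory.* Since $\delta_n''\to0$ and $\|b_n\|-W_{n-1}\to0$, we have $W_n^2-W_{n-1}^2\to0$. Hence $W_{n_k+j}\to W$ for every $j\in\mathbb Z$. Passing to a diagonal subsequence, assume that $x_{n_k+j}\to\bar x_j$ and $y_{n_k+j}\to\bar y_j$ for all $j$. Mark the limits of the other quantities by bars as well. The sequences $(\bar y_j)$ and $(\bar g_j)$ are bounded. From $\delta_n'\to0$ and (11) we get

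$$\|\bar a_j\|=\|\bar b_j\|=\|\bar w_j\|_*=W,\qquad\|\bar d_j\|=2W,\qquad(\bar w_j,\bar a_j)=W^2. \tag{13}$$

Since $\delta_n,\delta_n'\to0$, along $n=n_k+j$ we have

$$V(y_n,x_n)\to\tfrac12W^2,\qquad V(x_{n+1},y_n)\to\tfrac12W^2. \tag{14}$$

Then (7) gives $V(y_n,x_{n+1})\to\frac12W^2$ as well. Take $q=y_{n-1}$ in (8) and use $V(y_{n-1},y_n)\ge\frac12\|d_n\|^2$. In the limit,

$$(\bar g_{j-1},\bar d_j)\le-2W^2. \tag{15}$$

*Reduction to a smooth function.* Under (H1), put $U=\operatorname{int}\operatorname{dom}\varphi$, $\Phi=\varphi$ and $j_0=0$.

Under (H2), relations (14) and Lemma 2(b) give $I(\bar x_j)\subseteq I(\bar y_j)\subseteq I(\bar x_{j+1})$. So these sets are all equal to some $I$ for $j\ge j_0$. Put

$$U=\{x\in\operatorname{dom}\varphi:I(x)=I\},\qquad\Phi=\psi+\sum_{i\notin I}h_i\circ\ell_i.$$

On $U$, the function $\Phi$ differs from $\varphi$ by a constant, and $\varphi$ is strongly convex on its whole domain by continuity.

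In both cases, $U$ is convex and relatively open, and it contains $\bar x_j,\bar y_j$ for $j\ge j_0$. The function $\Phi$ is continuously differentiable near $U$ and $1$-strongly convex on $U$, and its divergence $V_\Phi$ does not exceed $V$ on $\operatorname{int}\operatorname{dom}\varphi$. Therefore, (13) and (14) imply

$$V_\Phi(\bar x_j,\bar y_{j-1})=\tfrac12\|\bar a_{j-1}\|^2,\qquad V_\Phi(\bar y_j,\bar x_j)=\tfrac12\|\bar b_j\|^2,\qquad j>j_0. \tag{16}$$

For the rest of the proof, functionals are restricted to the linear subspace $H$ parallel to $U$.

*The equality case in (2).* Let $p,p'\in U$ satisfy $V_\Phi(p,p')=\frac12\|p-p'\|^2$. Let $\xi\in E^*$ satisfy $\|\xi\|_*=\|p-p'\|$ and $(\xi,p-p')=\|p-p'\|^2$. Then $\xi$ is a subgradient of $\frac12\|\cdot\|^2$ at $p-p'$, so for small $e\in H$,

$$V_\Phi(p+e,p')\ge\tfrac12\|p-p'+e\|^2\ge V_\Phi(p,p')+(\xi,e).$$

Since $\Phi$ is differentiable, it follows that

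$$\xi=\nabla\Phi(p)-\nabla\Phi(p')\quad\text{on }H. \tag{17}$$

For $j>j_0$, choose $\xi$ with $\|\xi\|_*=W$ and $(\xi,\bar d_j)=2W^2$. Since $\bar d_j=\bar a_{j-1}+\bar b_j$, relations (13) force $(\xi,\bar a_{j-1})=(\xi,\bar b_j)=W^2$. Apply (17) to both pairs in (16) with this $\xi$, and to the first pair with $\bar w_{j-1}$. We obtain

$$\bar w_{j-1}=\nabla\Phi(\bar x_j)-\nabla\Phi(\bar y_{j-1})=\xi=\nabla\Phi(\bar y_j)-\nabla\Phi(\bar x_j).$$

Consequently,

$$\nabla\Phi(\bar y_j)-\nabla\Phi(\bar y_{j-1})=2(\bar g_{j-2}-\bar g_{j-1}),\qquad(\bar w_{j-1},\bar d_j)=2W^2. \tag{18}$$

*Contradiction.* By the first equality in (18), $\nabla\Phi(\bar y_j)+2\bar g_{j-1}$ does not depend on $j\ge j_0$. Subtracting a suitable affine function from $\Phi$, we get a $1$-strongly convex function $\Psi$ on $U$ with $\nabla\Psi(\bar y_j)=-2\bar g_{j-1}$. By (15) and (18),

$$(\bar g_{j-2},\bar d_j)=(\bar g_{j-1}+\bar w_{j-1},\bar d_j)\le0.$$

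Hence

$$\Psi(\bar y_j)-\Psi(\bar y_{j-1})\ge-2(\bar g_{j-2},\bar d_j)+\tfrac12\|\bar d_j\|^2\ge2W^2,$$

so $\Psi(\bar y_j)\to+\infty$. On the other hand, convexity gives $\Psi(\bar y_j)\le\Psi(\bar y_{j_0})-2(\bar g_{j-1},\bar y_j-\bar y_{j_0})$, and the right-hand side is bounded. ■

By Lemma 3, the sequences $(x_n)$ and $(y_n)$ have the same nonempty set $\Omega\subseteq C$ of cluster points.

The boundary part of the next proof develops an idea of Orabona [11]: near a point that is optimal on its face, the failure of the dual variational inequality is controlled by the small coordinates. We also use Hoffman's theorem [13]: the distance to a nonempty polyhedron is at most a constant times the total violation of its defining constraints.

**LEMMA 4.** Under (H1) or (H2), $\Omega\subseteq S$.

**Proof.** Let $y_{n_k}\to v\in\Omega$, so that also $x_{n_k}\to v$ and $y_{n_k-1}\to v$. Under (H1), passing to the limit in (8) gives $v\in S$. Under (H2), the same passage and Lemma 2(a) give

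$$(Av,q-v)\ge0\quad\text{for all }q\in C\text{ with }I(q)\supseteq I(v). \tag{19}$$

Assume (H2), and suppose that $\Omega\not\subseteq S$. Choose $v\in\Omega\setminus S$ for which $I=I(v)$ has the least cardinality. For $J\subseteq I$, put

$$C_J=\{q\in C:\ell_i(q)=0\ \ \forall i\in J\}.$$

Call $J$ *good* if $(Av,q-v)\ge0$ for all $q\in C_J$, and *bad* otherwise. The set $I$ is good by (19), and the empty set is bad.

For each bad $J$, fix $q_J\in C_J$ with $(Av,v-q_J)>0$. Choose $\varepsilon,\gamma>0$ so that, on the closed ball $B$ of radius $2\varepsilon$ about $v$, we have $\ell_i>0$ for $i\notin I$ and

$$\lambda(Ay,y-q_J)\ge\gamma\quad\text{for all }y\in B\cap C\text{ and all bad }J. \tag{20}$$

Then $B$ contains no solutions. By the choice of $v$, every $v'\in\Omega\cap B$ has $I(v')=I$.

Let $J$ be good and $y\in B\cap C$. Hoffman's theorem provides $y'\in C_J$ with $\|y-y'\|\le K\sum_{i\in J}\ell_i(y)$. Pseudo-monotonicity gives $(Ay',v-y')\le0$. The function $y\mapsto(Ay,v-y)$ is Lipschitz-continuous on bounded subsets of $C$, so

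$$(Ay,v-y)\le K\sum_{i\in J}\ell_i(y). \tag{21}$$

*Exit from the ball.* Let $y_{n_k}\to v$, with $k$ large. Let $m_k$ be the first index $n>n_k$ with $\|y_n-v\|>\varepsilon$. By (9) and (20), the nonnegative quantity $\Lambda_n(q_J)$, for bad $J$, decreases by at least $\gamma$ per iteration while $n_k\le n<m_k$. Hence $m_k$ is finite, and

$$\Lambda_n(q_J)\ge\gamma j\quad\text{for }n=m_k-j\in[n_k,m_k)\text{ and all bad }J. \tag{22}$$

Since $d_n\to0$, we have $m_k-n_k\to\infty$. We may also assume that $y_{m_k-j}\to v'$ for every fixed $j\ge0$, where $v'\in\Omega$ and $\|v'-v\|=\varepsilon$. As $I(v')=I$, inequality (21) with $J=I$ gives

$$\lim_{k\to\infty}(g_{m_k-j},v-y_{m_k-j})=\lambda(Av',v-v')\le0\quad\text{for every fixed }j. \tag{23}$$

*An estimate for large $j$.* Let $n=m_k-j\in[n_k,m_k)$. For large $k$ we have $x_n\in B$, so the terms with $i\notin I$ in Lemma 2(c) are bounded. By (22), there are $\gamma'>0$ and $j_1$, independent of $k$, with the following property. If $j\ge j_1$, then for every bad $J$ some $i\in I\setminus J$ satisfies $-h_i'(\ell_i(x_n))\ge T:=\gamma'j$. It follows that the set

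$$J_n=\{i\in I:-h_i'(\ell_i(x_n))\ge T\}$$

is good.

Fix $i\in J_n$, and put $\eta=\ell_i(y_n)$ and $\tau=(2K_0/T)^{1/\alpha}$. Then $-h_i'(\tau)\le T/2$, and hence $\ell_i(x_n)<\tau$. Suppose that $\eta\ge2\tau$. Choose $x'=x_n+sb_n$ with $\ell_i(x')=\tau$; then $0<s\le\tau/\eta$. By (3),

$$V(y_n,x_n)\ge V(y_n,x')+(\nabla\varphi(x')-\nabla\varphi(x_n),y_n-x').$$

The vector $y_n-x'$ is a positive multiple of $x'-x_n$. So every convex summand of $\varphi$ contributes a nonnegative amount to the last term, and the summand $h_i\circ\ell_i$ contributes at least $(T/2)(\eta-\tau)\ge T\eta/4$. Since $V(y_n,x')\ge\frac12(1-s)^2\|b_n\|^2$, we obtain

$$T\eta/4\le\delta_n+s\|b_n\|^2\le\delta_n+\tau\|b_n\|^2/\eta .$$

Thus, whether or not $\eta\ge2\tau$,

$$\eta\le2\tau+8\delta_n/T+\|b_n\|\sqrt{8\tau/T}\le K(\delta_n+j^{-r}),\qquad r=\tfrac12(1+1/\alpha)>1.$$

Now (21) with $J=J_n$ gives

$$(g_n,v-y_n)\le K(\delta_n+j^{-r}),\qquad j\ge j_1. \tag{24}$$

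*Contradiction.* Summing (9) with $q=v$ yields

$$\Lambda_{m_k}(v)\le\Lambda_{n_k}(v)+\sum_{j=1}^{m_k-n_k}(g_{m_k-j},v-y_{m_k-j}).$$

Here $\Lambda_{n_k}(v)\to0$ by Lemmas 2(a) and 3. Fix $N\ge j_1$, and use (23) for $j\le N$ and (24) for $j>N$. Since $\sum\delta_n<\infty$,

$$\limsup_{k\to\infty}\Lambda_{m_k}(v)\le K\sum_{j>N}j^{-r}.$$

Letting $N\to\infty$, we get $x_{m_k}\to v$. This contradicts $x_{m_k}\to v'\ne v$. ■

We can now state the first main result.

**THEOREM 1.** Let $C$ be closed and convex, let $A$ be pseudo-monotone and Lipschitz-continuous on $C$ with constant $L>0$, and let $S\ne\varnothing$. Let $\varphi$ be a distance generating function with strong convexity constant $\sigma$, and let (H1) or (H2) hold. If

$$0<\lambda\le\frac{\sigma}{2L},$$

then the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 converge to a common point of $S$. The same is true when $T_n$ is replaced by $C$.

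**Proof.** Normalize $\sigma=1$, and let $x_{n_k}\to v$. By Lemma 4, $v\in S$, so $\Lambda_n(v)$ is nonincreasing by (12). By Lemmas 2 and 3, $\Lambda_{n_k}(v)\to0$. Hence $\Lambda_n(v)\to0$, and (2) gives $x_n\to v$. Since $b_n\to0$, also $y_n\to v$. The last assertion follows from Remark 2. ■

The efficiency estimate of [1] also extends to the larger range of steps. It requires neither (H1) nor (H2).

**COROLLARY 1.** Let $A$ be monotone, let $C$ be compact, and let $0<\lambda\le\sigma/(2L)$. Then $z_N=\frac1N\sum_{n=1}^Ny_n$ satisfies

$$\max_{q\in C}(Aq,z_N-q)\le\frac{\sup_{q\in C}V(q,x_1)+\frac\sigma2\|x_1-y_0\|^2}{\lambda N}.$$

**Proof.** Sum (9) over $n=1,\dots,N$, use $(Aq,y_n-q)\le(Ay_n,y_n-q)$, and undo the normalization. ■

## EXACTNESS OF THE STEP-SIZE BOUND

In this section, $i$ is the imaginary unit. Let $E=C=\mathbb C^2\cong\mathbb R^4$, with the Euclidean norm and the real inner product, and let

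$$Ay=-iy. \tag{25}$$

This is the operator of the saddle problem $\min_{p\in\mathbb R^2}\max_{q\in\mathbb R^2}(p,q)$. It is skew-symmetric, hence monotone, with $L=1$ and $S=\{0\}$.

Let $\varphi$ be finite, smooth and strongly convex on $E$. Then $\nabla\varphi$ is a bijection, $T_n=E$, and Algorithm 1 becomes

$$\nabla\varphi(x_{n+1})=\nabla\varphi(x_n)+i\lambda y_n,\qquad\nabla\varphi(y_{n+1})=\nabla\varphi(x_{n+1})+i\lambda y_n.$$

Consequently, every solution $(y_n)_{n\in\mathbb Z}$ of

$$\nabla\varphi(y_{n+1})-\nabla\varphi(y_n)=i\lambda(2y_n-y_{n-1}) \tag{26}$$

gives a trajectory of the algorithm, with $x_n$ defined by $\nabla\varphi(x_n)=\nabla\varphi(y_n)-i\lambda y_{n-1}$.

We will first choose a periodic sequence and then fit a convex function to it. Fitting a convex function to cyclically monotone data goes back to Rockafellar [14], and cycles on roots of unity were used for the heavy-ball method in [15]. Our sequence superposes a fast and a slow rotation. For $\lambda>1/2$, the fast rotation supplies the one convexity inequality that the slow rotation violates, and the slow rotation supplies all the others.

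**LEMMA 5.** For every $\lambda>1/2$, there exist a power of two $P\ge4$ and $P$-periodic sequences $(u_n)$, $(p_n)$ in $E$ with the following properties. The first component of $u_n$ is $i^n$, the sum of $u_n$ over a period is zero, and

$$(u_{n+1}+p_{n+1})-(u_n+p_n)=i\lambda(2u_n-u_{n-1}), \tag{27}$$

$$(p_n,u_n-u_{n-k})>0,\qquad k=1,\dots,P-1. \tag{28}$$

**Proof.** For $0<\omega<2\pi$, the scalar sequences $u_n=e^{in\omega}$ and $p_n=\beta(\omega)e^{in\omega}$ satisfy (27) if

$$\beta(\omega)=\frac{i\lambda(2-e^{-i\omega})}{e^{i\omega}-1}-1=\lambda\Big(\frac12\cot\frac\omega2+\sin\omega\Big)-1+i\lambda\Big(\cos\omega-\frac12\Big). \tag{29}$$

Put $s_k=\sin(k\omega/2)$. For these sequences, the left-hand side of (28) equals

$$H_k(\omega)=\operatorname{Re}\beta(\omega)\,(1-\cos k\omega)+\operatorname{Im}\beta(\omega)\sin k\omega=\lambda\frac{s_ks_{k+1}}{s_1}+4\lambda s_1s_ks_{k-1}-2s_k^2 .$$

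For $\omega=\pi/2$ and $k\equiv0,1,2,3\pmod4$, the values of $H_k$ are, respectively,

$$0,\qquad\lambda-1,\qquad3\lambda-2,\qquad2\lambda-1.$$

All of them exceed $-1/2$.

Now let $\omega=2\pi/P$, where $P$ is so large that $4s_1<\lambda$. For $1\le k\le P-2$, we have $s_k\ge s_1$ and $s_k\le s_{k+1}+s_1\le2s_{k+1}$. Also, $s_P=0$. Hence

$$H_k(\omega)\ge s_1^2\Big(\frac\lambda{2s_1}-2\Big)\quad(1\le k\le P-2),\qquad H_{P-1}(\omega)\ge-2s_1^2.$$

Define $\rho>0$ by $\rho^2=(2\lambda-1)/(4s_1^2)$, and put

$$u_n=\big(i^n,\ \rho e^{in\omega}\big),\qquad p_n=\big(\beta(\pi/2)\,i^n,\ \rho\beta(\omega)e^{in\omega}\big).$$

Then (27) holds, and the left-hand side of (28) is $H_k(\pi/2)+\rho^2H_k(\omega)$. For $k=P-1\equiv3\pmod4$, it is at least $(2\lambda-1)/2>0$. For the other $k$, it is at least

$$-\frac12+\frac{2\lambda-1}4\Big(\frac\lambda{2s_1}-2\Big).$$

This is positive for large $P$, since $s_1=\sin(\pi/P)\to0$. ■

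Next we turn these data into a cycle that survives perturbations.

**LEMMA 6.** For every $\lambda_0>1/2$, there exist a convex function $\chi\in C^\infty(E)$, an open interval $\Delta\ni\lambda_0$, and numbers $\theta,M>0$ with the following properties. The function $\chi$ vanishes near zero and has a bounded gradient. For every $\lambda\in\Delta$ and every continuous $e:E\to E$ with $\sup\|e\|\le\theta$, equation (26), with $\nabla\varphi(y)$ replaced by $y+\nabla\chi(y)+e(y)$, has a nonconstant periodic solution satisfying $1/2\le\|y_n\|\le M$.

**Proof.** Take the sequences of Lemma 5 for $\lambda_0$, and let $\kappa>0$ be the least of the numbers in (28). Averaging over $k=0,\dots,P-1$ gives $(p_n,u_n)\ge3\kappa/4$. Choose a convex $f\in C^\infty(\mathbb R)$ with $f=0$ on $(-\infty,-\kappa/2]$ and $f'=1$ on $[-\kappa/4,\infty)$. Put

$$\chi(y)=\sum_{n=0}^{P-1}f\big((p_n,y-u_n)\big).$$

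This function is smooth and convex, has a bounded gradient, and vanishes near zero. Near $u_n$, only the $n$th term is nonzero. Hence there is $r\in(0,1/2]$ such that $\nabla\chi(y)=p_n$ whenever $\|y-u_n\|\le r$.

On the finite-dimensional space of $P$-periodic sequences, define

$$(Dy)_n=y_{n+1}-y_n,\qquad(\mathcal M_\lambda y)_n=y_{n+1}-y_n-i\lambda(2y_n-y_{n-1}).$$

The eigenvalues of $\mathcal M_\lambda$ are $-i\lambda$ and $-(e^{i\omega}-1)\beta(\omega)$, where $\omega=2\pi k/P$, $1\le k<P$. By (29), $\beta(\omega)=0$ requires $\cos\omega=1/2$, which is impossible when $P$ is a power of two. So $\mathcal M_\lambda$ is invertible for all $\lambda>0$, and (27) means that $u=-\mathcal M_{\lambda_0}^{-1}Dp$.

On the set $\mathcal B=\{y:\max_n\|y_n-u_n\|\le r\}$, the equation in question is equivalent to

$$y=-\mathcal M_\lambda^{-1}D\big(p+e(y)\big),$$

where $e$ is applied term by term. If $\lambda$ is close to $\lambda_0$ and $\theta$ is small, the right-hand side maps $\mathcal B$ continuously into itself. By Brouwer's theorem, it has a fixed point. The first component of $y_n$ is within $1/2$ of $i^n$, so this solution is nonconstant and $\|y_n\|\ge1/2$. We may take $M=\max_n\|u_n\|+r$. ■

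Placing these cycles at widely separated scales gives the second main result.

**THEOREM 2.** There exists a function $\varphi\in C^\infty(\mathbb R^4)$, with strong convexity constant $\sigma=1$ in the Euclidean norm, such that the following holds for the unconstrained problem with operator (25), for which $L=1$.

(a) For $0<\lambda\le1/2$, Algorithm 1 converges to the solution from all initial points.

(b) For every $\lambda>1/2$, Algorithm 1 has a nonconstant periodic trajectory whose points $y_n$ stay at a positive distance from the solution.

The same is true when $T_n$ is replaced by $C$. Hence the constant $1/2$ in Theorem 1 cannot be increased, even for linear monotone operators without constraints.

**Proof.** Countably many intervals $\Delta_1,\Delta_2,\dots$ from Lemma 6 cover $(1/2,\infty)$. Let $\chi_j,\theta_j,M_j$ be the corresponding data. Let $\chi_j$ vanish on the ball of radius $r_j>0$ about zero, and put $G_j=\sup\|\nabla\chi_j\|$. Choose $R_j>0$ inductively so large that

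$$\sum_{l<j}R_lG_l\le\theta_jR_j,\qquad R_jr_j>j,\qquad R_jr_j>R_lM_l\quad(l<j).$$

Define

$$\varphi(y)=\frac12\|y\|^2+\sum_{j=1}^\infty R_j^2\,\chi_j(y/R_j).$$

The sum is locally finite and vanishes near zero. Thus $\varphi$ is smooth, and its strong convexity constant is exactly $1$. Condition (H1) holds, so (a) follows from Theorem 1.

Let $\lambda>1/2$, and choose $j$ with $\lambda\in\Delta_j$. If $\|v\|\le M_j$, the summands with indices greater than $j$ vanish near $R_jv$. Therefore,

$$R_j^{-1}\nabla\varphi(R_jv)=v+\nabla\chi_j(v)+e(v),\qquad e(v)=\sum_{l<j}\frac{R_l}{R_j}\nabla\chi_l\Big(\frac{R_jv}{R_l}\Big).$$

Here $\sup\|e\|\le\theta_j$. Let $(v_n)$ be the periodic solution provided by Lemma 6. Then $y_n=R_jv_n$ solves (26), is nonconstant, and satisfies $\|y_n\|\ge R_j/2$. This proves (b). Finally, $T_n=C=E$, so the two versions of the method coincide. ■

**Remark 3.** For $\varphi=\frac12\|\cdot\|^2$, the method converges on problem (25) for all $\lambda<1/\sqrt3$ (see, e.g., [10]). Thus a nonquadratic distance generating function can destroy convergence for $1/2<\lambda<1/\sqrt3$, even if it is smooth, has the same constant $\sigma$, and is Euclidean near the solution.

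## CONCLUSIONS

The step restriction $\lambda<(\sqrt2-1)\sigma/L$ of [1] has been replaced by $\lambda\le\sigma/(2L)$. Convergence has been proved for pseudo-monotone Lipschitz-continuous operators when some solution is interior to the domain of the distance generating function. For polyhedral feasible sets and functions of entropy type, it has been proved wherever the solutions lie. A single bilinear example shows that no larger step is admissible in general.

The bound is exact over the class of all distance generating functions; we do not claim that it is exact for a particular one, such as the entropy. Problems that satisfy neither (H1) nor (H2) are not covered by Theorem 1. It would be of interest to find how the exact bound changes when the Lipschitz constant of $\nabla\varphi$ is also prescribed.
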